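\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{Notes on Sampled Mechanisms: A Secret Sample Can Be\\ Quadratically Better Than Privacy Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\"ais\"a et al.\ (2024) and Kalinin (2024) showed that subsampling is not magic for the Gaussian Mechanism. It provides only the larger privacy budget given by the amplification theorem, and this does not lower the effective noise. These notes show that for general algorithms a secret sample can be worth much more. We construct a statistical task that a differentially private algorithm solves by reading $m$ random records of its dataset, although every algorithm that is private on its sample needs $\widetilde\Omega(m^2)$ records, even with polylogarithmic $\epsilon$. Under pure differential privacy we obtain a gap of $m$ versus $m^{2-\gamma}$ for every $\gamma>0$. A general simulation shows that the exponent $2$ is optimal. As a consequence, the largest gap in sample size between differential privacy and privacy against an adversary who knows only the data distribution is quadratic, up to logarithmic factors.
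\end{abstract}

\section{Introduction}

Subsampling is a basic tool of differential privacy (DP). The usual way to use it is to run a private algorithm on a random sample and apply the amplification theorem \citep{li,balle}. For one step of the Gaussian Mechanism, \citet{raisa} and \citet{kalinin} proved that this is a loss: when $\epsilon,q\ge4\delta$, lowering the sampling rate $q$ raises the effective noise. \citet{hu} and \citet{miranda} make related comparisons for other mechanisms. In all of this work the algorithm applied to the sample is itself private. That is not necessary, since a non-private algorithm can become private once its sample is secret \citep{chaudhuri,li,gehrke}. The same idea underlies definitions that exploit the adversary's uncertainty about the data \citep{bhaskar,bassily}. This leaves a basic question. Can a secret sample make a task cheaper than amplification can?

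We show that it can, and we determine by how much. Among earlier results, \citet{blocki} prove query lower bounds for private algorithms on a problem built from one-way marginals. \citet{blanc} prove that privacy notions obeying four axioms, including strong composition, are equivalent to DP up to polynomial factors in the sample size. Notions based on the adversary's uncertainty generally do not compose \citep{li}. We know of no earlier polynomial separation of the kind proved here.

\subsection{Sampled Mechanisms}

Record and output spaces are countable, and two datasets are neighbours if they differ in one record. A \emph{task} is a family of distributions $P$ on records, each with a set of correct outputs. An algorithm \emph{solves it with probability $p$} if, for each $P$ in the family, its output on i.i.d.\ records from $P$ is correct with probability at least $p$. Privacy is always required on all datasets.

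Let $h(q):=e^\epsilon-1+q$. Suppose that $s$ of $n$ records are sampled without replacement, let $q=s/n$, and run an algorithm $B$ on the sample. The amplification theorem \citep{balle} states that the result is $(\epsilon,\delta)$-DP if
\begin{equation}\label{eq:amp}
B\ \text{ is }\ \left(\log\frac{h(q)}{q},\ \frac{\delta}{q}\right)\text{-DP}.
\end{equation}
We call such a mechanism \emph{$(\epsilon,\delta)$-amplified}. Equation (1) of \citet{kalinin}, which gives the exact privacy of the Poisson Sampled Gaussian Mechanism, is this same condition on the Gaussian step.

For an algorithm $A$ on $m$ records, let $A^{[n]}$ be the algorithm on $n$ records that draws $m$ of them uniformly with replacement and runs $A$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For all $m\ge2$ and $\lambda$ with $\log m\le\lambda\le\sqrt m/100$, there are a task and an algorithm $A$ on $m$ records such that:
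\begin{enumerate}
\item[(a)] for every $n\ge100m^2$, the algorithm $A^{[n]}$ solves the task with probability $0.9$ and is $(50q,\,qe^{-\lambda})$-DP, where $q=m/n$;
\item[(b)] every $(\lambda,1/s)$-DP algorithm on $s$ records that solves the task with probability $1/2$ has $s\ge m^2/(C\lambda^2)$.
\end{enumerate}
Records have $2^{O(\lambda^2)}$ bits. If $\beta\ge1$ and $\gamma\in(0,1)$ are fixed, $\lambda=\beta\log m$ and $m$ is large, the same holds with $s\ge m^{2-\gamma}$ in (b), records of $\mathrm{poly}(m)$ bits, and $A$ of polynomial circuit size.
\end{theorem}

In particular, for $100m^2\le n\le e^{\lambda-1}$, every $(1,1/n)$-amplified mechanism for this task reads $\Omega(m^2/\lambda^2)$ records. The algorithm $A^{[n]}$ reads $m$ records and has a much stronger privacy guarantee. The gap does not rely on $\delta>0$.

\begin{theorem}\label{thm:pure}
Fix $\gamma\in(0,1)$. For all large $m$ there are a task with records of $\mathrm{poly}(m)$ bits and an algorithm $A$ on $m$ records, of polynomial circuit size, such that:
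\begin{enumerate}
\item[(a)] for every $n\ge100m^2$, the algorithm $A^{[n]}$ solves the task with probability $0.9$ and is $(m^{102/\gamma}/n,\,0)$-DP;
\item[(b)] every $(m^{\gamma/5},0)$-DP algorithm that solves the task with probability $1/2$ needs more than $m^{2-\gamma}$ records.
\end{enumerate}
\end{theorem}

The next theorem shows that the exponent $2$ cannot be increased. We write $A_P$ for the output law of an algorithm $A$ on i.i.d.\ records from $P$.

\begin{theorem}\label{thm:converse}
Let $\epsilon>0$, and let $M$ be an $(\epsilon,\delta)$-DP algorithm on $n$ records that reads at most $m$ of them, possibly adaptively. Put $s=150m^2$ and $\rho=1+(e^\epsilon-1)n/s$. Let $L\ge2$, and let $t\ge1$ be an integer with $100(41s\rho)^t\delta\le e^\epsilon-1$. Then there is a $(\log(21L\rho),L^{-t})$-DP algorithm $B$ on $s$ records with $\mathrm{TV}(B_P,M_P)\le0.05$ for every $P$. If $\delta=0$, then $B$ can be taken to be $(\log(22\rho),0)$-DP.
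\end{theorem}

Note that $\log\rho$ is the budget in \eqref{eq:amp}. Suppose, for example, that $M$ is $(1,10^{-4}/n)$-DP and $n\ge s$. Taking $t=1$ and $L=s$ gives a $(\log(60n),1/s)$-DP algorithm on $150m^2$ records, which matches Theorem~\ref{thm:main}(b) up to a factor $O(\lambda^2)$.

Finally, we restate the gap in terms of the adversary's knowledge. Let $A_P^{j,z}$ be the output law when record $j$ equals $z$ and the others are i.i.d.\ from $P$. Call $A$ \emph{$(\epsilon,\delta)$-i.i.d.-private} if $A_P^{j,z}(E)\le e^\epsilon A_P^{j,z'}(E)+\delta$ for all $P,j,z,z'$ and all events $E$. This is noiseless privacy \citep{bhaskar}, required for every i.i.d.\ distribution.

\begin{corollary}
The task of Theorem~\ref{thm:main} is solved with probability $0.9$ by a $(1,e^{-\lambda})$-i.i.d.-private algorithm on $31m$ records, while $(\lambda,1/s)$-DP requires $s=\Omega(m^2/\lambda^2)$ records. Conversely, every $(1,\delta)$-i.i.d.-private algorithm on $m$ records is simulated on i.i.d.\ data, within total variation $0.005$, by a $(1/m,\delta/m)$-DP algorithm on $100m^2$ records.
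\end{corollary}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:pure}}

The idea is as follows. Each record has a label, each set of $k$ labels has a colour, and each colour has a secret tag. Any $k$ records with distinct labels can compute the tag of their own colour, and the task is to output some colour with its tag. We choose the number of colours so that about $m^2$ records produce every colour in many ways, while substantially fewer records produce only colours that can be traced back to them. By the birthday paradox, $m$ random records are enough to \emph{certify} that the dataset contains about $m^2$ distinct records. After this check, the records that were never read hide the $k$ records that were used.

First, we reduce the privacy of $A^{[n]}$ to a one-sided inequality.

\begin{lemma}[Privacy from sampling]\label{lem:sampling}
Let $A$ take $m$ records, and suppose that $A_P^{j,z}(E)\le KA_P(E)+\delta_0$ for all $P,j,z,E$. Then $A^{[n]}$ is $(Kq,(e^{Kq}-1)\delta_0/K)$-DP, where $q=m/n$. The second parameter is at most $2q\delta_0$ if $Kq\le1$. Moreover, $\mathrm{TV}(A^{[n]}_P,A_P)\le m^2/(2n)$.
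\end{lemma}

\begin{proof}
Let $P_0,P_1$ be the empirical distributions of two neighbouring datasets, where the second has $z'$ in place of $z$. Put $P_t=(1-t)P_0+tP_1$ and $\varphi(t)=A_{P_t}(E)$. By the product rule,
\begin{equation}
\varphi'(t)=\frac1n\sum_{j=1}^m\left(A_{P_t}^{j,z'}(E)-A_{P_t}^{j,z}(E)\right)\le q\,(K\varphi(t)+\delta_0).
\end{equation}
Hence $\varphi(1)+\delta_0/K\le e^{Kq}(\varphi(0)+\delta_0/K)$, which is the privacy claim. The last claim holds because the $m$ sampled positions are distinct except with probability $m^2/(2n)$.
\end{proof}

\paragraph{Parameters.} Let $m\ge10^6$ and $g=\lfloor m/4\rfloor$. For integers $k,\ell,N$, define
\begin{equation}
\nu=\frac{2\ell}{g},\qquad b=\frac1{k\nu^2},\qquad D=\left\lfloor\frac{b^{k-1}}{N^4}\right\rfloor,\qquad r=\left\lfloor\frac1{5\nu^2}\right\rfloor,\qquad \zeta=2^{-\ell},
\end{equation}
and assume that
\begin{equation}\label{eq:conditions}
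6\le k\le\ell\le\sqrt g/4,\qquad m^5\le N<2^\ell,\qquad b^{k-1}\ge N^4.
\end{equation}
These conditions imply $\ell\ge99$, $16\sqrt g\le b\le g^2$ and $\log D\le2k\log g\le g$. The two lower bounds will use the sample sizes
\begin{equation}
s_0=\left\lfloor\frac{N^{-8/k}}{5\nu^2}\right\rfloor\le r,\qquad s_1=\left\lfloor(D/2)^{1/(k+1)}\right\rfloor.
\end{equation}
Let $\F$ be the field with $2^\ell$ elements, and fix $N$ nonzero elements of $\F$, called \emph{labels}. The letter $S$ always denotes a set of $k$ labels. For a vector $p$ indexed by the labels, we write $p^S=\prod_{i\in S}p_i$, and likewise for other sets of labels.

\begin{lemma}[Colouring]\label{lem:colouring}
There is a map $H$ that gives each $S$ a colour $H(S)\in[D]$ and has the following properties.
\begin{enumerate}
\item[(i)] If $p\ge0$, $1-\frac1{4k}\le\|p\|_1\le1$ and $\|p\|_2\le\nu$, then $k!\sum_{H(S)=c}p^S\ge\frac1{8D}$ for every colour $c$.
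\item[(ii)] Fix one label, and draw $k-1$ more independently from a distribution $p$ with $\|p\|_2\le\nu$. For every $Z\subseteq[D]$, the probability that the $k$ labels are distinct and their colour lies in $Z$ is at most $3|Z|/D+1/N$.
\item[(iii)] For every set $V$ of at most $s_0$ labels and every colour $c$, at most $m^2$ labels $i$ satisfy $i\in S\subseteq V\cup\{i\}$ for some $S$ of colour $c$.
\item[(iv)] If at most $s_1$ labels are drawn uniformly and independently, then with probability at least $15/16$ no colour is shared by more than $k$ of their $k$-subsets.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the colours uniformly and independently. A binomial variable $X$ with mean $\mu$ satisfies $\E e^{X}\le e^{2\mu}$ and $\E e^{-X}\le e^{-\mu/2}$. Let $\mathfrak F$ be any collection of families of $k$-sets. By Markov's inequality and a union bound, with probability at least $3/4$ we have
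\begin{equation}\label{eq:counts}
\frac{|\mathcal F|}{2D}-\Gamma\le|\mathcal F\cap H^{-1}(c)|\le\frac{2|\mathcal F|}{D}+\Gamma\quad\text{for all }\mathcal F\in\mathfrak F,\ c\in[D],\qquad\Gamma:=\log(8D|\mathfrak F|).
\end{equation}

\emph{Properties (i) and (ii).} A family $\{S:p^S>\theta\}$ with $p\ge0$ and $\theta>0$ is defined by a linear threshold function on $\{0,1\}^N$. To see this, take logarithms and replace $\log0$ by a sufficiently negative number. There are at most $2\sum_{i\le N}\binom{2^N-1}{i}\le2^{N^2+1}$ such functions \citep{cover}. Let $\mathfrak F$ consist of all differences of two such families, together with their intersections with the families $\{S:i\in S\}$. Then $|\mathfrak F|\le(N+1)2^{2N^2+2}$, so $\Gamma\le2N^2$.

Suppose that a weight function $\omega$ takes values in $[0,1/(N^3D)]$ and that all its level sets $\{\omega>\theta\}$, $\theta>0$, belong to $\mathfrak F$. Integrating \eqref{eq:counts} over $\theta$ gives
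\begin{equation}\label{eq:weights}
\frac1{2D}\sum_S\omega(S)-\frac2{ND}\le\sum_{H(S)=c}\omega(S)\le\frac2D\sum_S\omega(S)+\frac2{ND}.
\end{equation}

For (i), let $\omega(S)=k!\,p^S$ if $p^S\le8\nu^{2k}$, and $\omega(S)=0$ otherwise. Then $\omega\le8b^{-k}\le1/(N^3D)$. Before truncation, the total weight is at least $\|p\|_1^k-\binom k2\nu^2\ge\frac34-\frac18$. Truncation removes at most $1/8$, because $k!\sum_S(p^S)^2\le\nu^{2k}$. By \eqref{eq:weights}, each colour has weight at least $\frac1{4D}-\frac2{ND}\ge\frac1{8D}$.

For (ii), let $i$ be the fixed label. Put $\omega(S)=(k-1)!\,p^{S\setminus\{i\}}$ if $i\in S$ and $p^{S\setminus\{i\}}\le N\nu^{2(k-1)}$, and $\omega(S)=0$ otherwise. Its level sets belong to $\mathfrak F$, as one sees by replacing $p_i$ with $1$, and $\omega\le Nb^{-(k-1)}\le1/(N^3D)$. The total weight is at most $1$, and as above truncation removes at most $1/N$. By \eqref{eq:weights}, each colour has weight at most $3/D$.

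\emph{Property (iii).} We apply \eqref{eq:counts} a second time, to the families $\{S:|S\setminus V|=1\}$ with $|V|\le s_0$. There are at most $2^{\ell s_0}$ of them, and each has size at most
\begin{equation}
N\binom{s_0}{k-1}\le N\left(\frac{4s_0}k\right)^{k-1}\le N\left(bN^{-8/k}\right)^{k-1}\le\frac{b^{k-1}}{N^5}\le D.
\end{equation}
Counting the labels in $V$ separately, the number of labels in (iii) is at most $s_0+2+\log(8D)+\ell s_0\le m^2$.

\emph{Property (iv).} For any $s_1$ labels, the probability over $H$ that $k+1$ of their $k$-subsets share a colour is at most $s_1^{k(k+1)}D^{-k}\le2^{-k}\le1/64$. By Markov's inequality, (iv) holds with probability at least $3/4$.

Each of the three steps fails with probability at most $1/4$, so a suitable $H$ exists.
\end{proof}

\paragraph{The task.} We share each tag additively over every set of its colour, as in \citet{benaloh}. We then add a row and column check, as in verifiable secret sharing \citep{bgw}.

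Let $W$ be the vector space of arrays $a=(a_{S,i})_{S,\,i\in S}$ over $\F$ for which $\sum_{i\in S}a_{S,i}$ depends only on $H(S)$. A \emph{record} is a triple $(i,u,a)$. Here $i$ is a label, $u=(u_S)_{S\ni i}$ is a list of polynomials over $\F$ of degree at most $r$, and $a\in W$. We say that a record $(i',u',a')$ \emph{confirms} $(i,u,a)$ if
\begin{equation}
u_S(i')=a'_{S,i}\qquad\text{for all }S\ni i.
\end{equation}
A \emph{key} is a polynomial $f$ of degree at most $r$ with coefficients in $W$, and $f_{S,i}$ denotes its coordinates. Let $P_f$ be the uniform distribution on the $N$ records $\big(i,(f_{S,i})_{S\ni i},f(i)\big)$. These records all confirm one another. The task consists of the distributions $P_f$, and the correct outputs for $P_f$ are the pairs
\begin{equation}
\Big(H(S),\ \sum_{i\in S}f_{S,i}(0)\Big).
\end{equation}
The second entry depends only on the first, and we call it the \emph{tag} of that colour.

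\paragraph{The algorithm.} Divide the $m$ positions into $k$ \emph{signers}, $g$ \emph{backups}, $g$ \emph{checkers} and $g$ \emph{probes}, and ignore the rest. The \emph{core} of the algorithm has three steps, the first of which includes a collision test \citep{goldreich}.
\begin{enumerate}
\item Output $\bot$ unless the probes have distinct labels and every checker confirms every backup.
\item Output $\bot$ unless the signers have distinct labels and every checker confirms every signer.
\item Let $S$ be the set of the signers' labels. Output $H(S)$ together with the sum of the signers' values $u_S(0)$.
\end{enumerate}
The algorithm $A$ outputs $\bot$ with probability $1/50$, outputs a uniform element of $[D]\times\F$ with probability $1/50$, and otherwise runs the core. Records have $N^{O(k)}$ bits. Given the table of $H$, the running time is polynomial in this length.

On records from $P_f$, the core is correct whenever all labels are distinct. So $A$ fails with probability at most $0.04+m^2/(2N)$. For $n\ge100m^2$, sampling adds at most $0.005$, and hence $A^{[n]}$ solves the task with probability $0.9$.

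Now we turn to privacy, where $P$ is an arbitrary distribution on records.

\begin{lemma}[Influence of one record]\label{lem:privacy}
For all $P,j,z$ and $E$,
\begin{equation}
A_P^{j,z}(E)\le50A_P(E)+\frac{17}N\qquad\text{and}\qquad A_P^{j,z}(E)\le266D\,A_P(E).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the output law of the core on i.i.d.\ records from $P$, and let $\alpha$ be the probability that step 1 is passed. Let $\mu'$ and $\alpha'$ be the same quantities when record $j$ is replaced by $z$. We will show that, for $\bot\notin E$ and $y\ne\bot$,
\begin{equation}\label{eq:core}
\mu'(E)\le48\mu(E)+\frac{17}N,\qquad\mu'(y)\le16D\,\mu(y)+5\zeta.
\end{equation}
This suffices. Both inequalities pass to the mixtures $A_P^{j,z}$ and $A_P$, and the uniform component gives $\zeta\le50D\,A_P(y)$. For events containing $\bot$ the lemma is trivial, because $A_P(\bot)\ge1/50$.

Let $p$ be the distribution of the label under $P$. Suppose first that $\|p\|_2>\nu$. At least $g-1$ probes are drawn from $P$, and $(g-1)\nu\ge\ell$. Lemma~\ref{lem:birthday} below gives $\alpha'\le2(1+\ell)e^{-\ell}\le\zeta$, which proves \eqref{eq:core}. From now on, assume that $\|p\|_2\le\nu$.

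\emph{One record barely helps to pass step 1.} We claim that
\begin{equation}\label{eq:alpha}
\alpha'\le2\alpha+\zeta.
\end{equation}
If $z$ is a signer or is ignored, then $\alpha'=\alpha$. Otherwise, we bound $\alpha'$ by dropping all conditions that involve $z$. Suppose that $z$ is a probe. Any $g-1$ labels have total mass at most $\sqrt g\,\nu\le1/2$, so $\alpha'\le2\alpha$. Suppose that $z$ is a backup. Condition on the checkers, and let $\kappa$ be the $P$-mass of the records that they all confirm. The claim follows from $\kappa^{g-1}\le2\kappa^g+2^{-(g-1)}$. If $z$ is a checker, exchange the roles of the checkers and the backups.

\emph{Each colour has one plausible tag.} Call a record \emph{honest} if a random record from $P$ confirms it with probability at least $1-\frac1{4k}$. This definition also applies to records outside the support of $P$. A fixed dishonest record is confirmed by $g-1$ independent checkers with probability at most
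\begin{equation}\label{eq:dishonest}
\left(1-\frac1{4k}\right)^{g-1}\le\zeta.
\end{equation}
Let $Y$ be the set of outputs that step 3 computes from $k$ honest records with distinct labels. We claim that $Y$ contains at most one pair of each colour.

Take two such groups of records, with label sets $S$ and $S'$ of the same colour. The records that confirm all $2k$ of them have mass at least $1/2$. By the Cauchy--Schwarz inequality, they carry at least $1/(4\nu^2)>r$ distinct labels. Let $(i',u',a')$ be one of them. At the point $i'$, the sum of the polynomials $u_S$ of the first group equals $\sum_{i\in S}a'_{S,i}$, and the sum of the polynomials $u_{S'}$ of the second group equals $\sum_{i\in S'}a'_{S',i}$. These values coincide because $a'\in W$. So the two sums are polynomials of degree at most $r$ that agree at more than $r$ points, and they agree at $0$.

\emph{Every element of $Y$ is likely.} Given the checkers, let $U$ be the set of honest records that they all confirm. On i.i.d.\ input, the probability that step 1 is passed while $P(U)<1-\frac1{4k}$ is at most $2\zeta$. Indeed, either the first dishonest backup is confirmed by all checkers, or all $g$ backups lie in $U$, and \eqref{eq:dishonest} bounds both probabilities.

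Now suppose that step 1 is passed and $P(U)\ge1-\frac1{4k}$. The signers are independent of step 1. Apply Lemma~\ref{lem:colouring}(i) to the vector whose $i$-th entry is the mass of the records in $U$ with label $i$. For each colour, with probability at least $1/(8D)$ the signers lie in $U$ and have distinct labels of that colour. The core then outputs the unique element of $Y$ with that colour. Therefore,
\begin{equation}\label{eq:lower}
\mu(y)\ge\frac{\alpha-2\zeta}{8D}\qquad\text{for all }y\in Y.
\end{equation}

\emph{Conclusion.} Let record $j$ equal $z$. By \eqref{eq:dishonest}, applied to the first dishonest signer, the core reaches step 3 with a dishonest signer with probability at most $\zeta$. Hence $\mu'(y)\le\zeta$ for $y\notin Y\cup\{\bot\}$. For $y\in Y$, inequalities \eqref{eq:alpha} and \eqref{eq:lower} give $\mu'(y)\le\alpha'\le16D\mu(y)+5\zeta$. This is the second part of \eqref{eq:core}.

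For the first part, let $Z$ be the set of colours of the pairs in $E\cap Y$. By \eqref{eq:lower}, $\alpha|Z|/D\le8\mu(E)+2\zeta$. The signers are still independent of step 1. Lemma~\ref{lem:colouring}(ii) applies to their labels, after conditioning on one of them if $z$ is not a signer. Thus
\begin{equation}
\mu'(E)\le\zeta+\alpha'\left(\frac{3|Z|}D+\frac1N\right)\le\frac{6\alpha|Z|}D+4\zeta+\frac1N\le48\mu(E)+16\zeta+\frac1N.
\end{equation}
Since $\zeta\le1/N$, this proves \eqref{eq:core}.
\end{proof}

The proof used the following form of the birthday bound.

\begin{lemma}\label{lem:birthday}
The probability that $j$ independent draws from $p$ are distinct is at most $2(1+x)e^{-x}$, where $x=j\|p\|_2$.
\end{lemma}

\begin{proof}
A Poisson variable with mean $j$ is at most $j$ with probability at least $1/2$. So the probability in question is at most twice the corresponding probability for a Poisson number of draws, which is $\prod_i(1+jp_i)e^{-jp_i}$. The function $\psi(t)=\sqrt t-\log(1+\sqrt t)$ vanishes at $0$ and has the decreasing derivative $1/(2+2\sqrt t)$, so it is subadditive. The product equals $\exp(-\sum_i\psi(j^2p_i^2))$, which is at most $\exp(-\psi(x^2))=(1+x)e^{-x}$.
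\end{proof}

For the lower bounds, we say that a set $V$ of labels \emph{covers} a colour $c$ if $H(S)=c$ for some $S\subseteq V$.

\begin{lemma}[Uncovered tags are hidden]\label{lem:hidden}
Let $f$ be a uniformly random key, and let $V$ be a fixed set of at most $r$ labels. An algorithm that sees only the records of $P_f$ with labels in $V$ outputs a correct pair whose colour is not covered by $V$ with probability at most $\zeta$.
\end{lemma}

\begin{proof}
Let $c$ be a colour in the range of $H$ that $V$ does not cover. For each $S$ of colour $c$, choose one $i\in S\setminus V$ and set $a_{S,i}=1$. Set all other entries to $0$. Then $a\in W$. Consider the key $f^*(x)=a\prod_{v\in V}(x-v)$. Adding a multiple of $f^*$ to $f$ preserves both the law of $f$ and the records with labels in $V$. It shifts the tag of $c$ by the same multiple of $\prod_{v\in V}(-v)\ne0$. So the tag of $c$ is uniform on $\F$ given these records.
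\end{proof}

In the next two proofs, $f$ is a uniformly random key, and the input of $B$ consists of the records of $P_f$ with independent uniform labels $I_1,\dots,I_s$. We also fix a record $z_0$ that does not depend on $f$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption on $\lambda$ forces $m\ge10^6$. Take $k=\ell=\lceil8\lambda\rceil$ and $N=2^\ell-1$, so that $e^{5\lambda}<N\le e^{7\lambda}$. Conditions \eqref{eq:conditions} hold, the last one because $b\ge32$. Lemmas~\ref{lem:sampling} and~\ref{lem:privacy} show that $A^{[n]}$ is $(50q,34q/N)$-DP, which gives (a).

For (b), we use a tracing argument in the style of \citet{buv}. Suppose that $B$ is $(\lambda,1/s)$-DP and solves the task with probability $1/2$ from $s\le s_0$ records. Let $T_j$ be the event that the output colour equals $H(S)$ for some $S$ with $I_j\in S\subseteq\{I_1,\dots,I_s\}$. By Lemma~\ref{lem:hidden}, the output colour is covered by the input labels with probability at least $1/2-\zeta\ge1/3$. In that case at least $k$ of the events $T_j$ occur. So some $j$ has $\Pr(T_j)\ge k/(3s)\ge2/s$.

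Now run $B$ with record $j$ replaced by $z_0$, keeping the definition of $T_j$. Then $I_j$ is independent of the output and the other labels, so $T_j$ has probability at most $m^2/N$ by Lemma~\ref{lem:colouring}(iii). We apply the privacy of $B$ for each fixed $f,I_1,\dots,I_s$ and average:
\begin{equation}
\frac2s\le e^\lambda\frac{m^2}N+\frac1s.
\end{equation}
Since $s\le m^2$, this gives $N\le e^\lambda m^4\le e^{5\lambda}$, a contradiction. Hence $s>s_0$. As $N^{8/k}\le256$, we obtain $s\ge g^2/(5120\,\ell^2)$, which proves (b).

For the last statement, keep $\ell$ and $N\le m^{7\beta}$, but take $k=\lceil60\beta/\gamma\rceil$. For large $m$ we have $b\ge m$, so \eqref{eq:conditions} holds. Also $N^{8/k}\le m^{14\gamma/15}$, so $s_0\ge m^{2-\gamma}$. The argument above is unchanged, and $N^{O(k)}$ is now polynomial in $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Take $k=\lceil50/\gamma\rceil$, $\ell=\lceil m^{\gamma/4}\rceil$ and $N=m^5$. Then $b$ and $r$ are of order $m^{2-\gamma/2}$, and $D$ is of order $m^{(2-\gamma/2)(k-1)-20}$. This exponent exceeds $(2-\gamma)(k+1)$. So for large $m$, conditions \eqref{eq:conditions} hold and $m^{2-\gamma}\le\min(r,s_1)$. Lemmas~\ref{lem:sampling} and~\ref{lem:privacy} show that $A^{[n]}$ is $(266Dm/n,0)$-DP. This gives (a), because $266Dm\le m^{2k}\le m^{102/\gamma}$.

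For (b), let $B$ be $(m^{\gamma/5},0)$-DP on $s\le m^{2-\gamma}$ records. For $R\subseteq[s]$ with $|R|\le k$, let $E_R$ be the event that the output is correct and its colour is not covered by $\{I_j:j\notin R\}$. If the records in $R$ are replaced by $z_0$, then $E_R$ has probability at most $\zeta$ by Lemma~\ref{lem:hidden}. By group privacy, $\Pr(E_R)\le e^{km^{\gamma/5}}\zeta$ on the real input.

By Lemma~\ref{lem:colouring}(iv), except with probability $1/16+1/m$ the labels are distinct and no colour is shared by more than $k$ of their $k$-subsets. In that case a correct output lies in some $E_R$: put into $R$ one position from each subset that has the output colour. So $B$ succeeds with probability at most
\begin{equation}
\frac1{16}+\frac1m+(s+1)^k\,e^{km^{\gamma/5}}\,2^{-m^{\gamma/4}},
\end{equation}
which is below $1/2$ for large $m$.
\end{proof}

\begin{proof}[Proof of the Corollary]
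Let $\tilde A$ run $A$ on $m$ of its $31m$ records, chosen uniformly without replacement. Then $\tilde A_P=A_P$, and Lemma~\ref{lem:privacy} gives
\begin{equation}
\frac{30}{31}A_P(E)\le\tilde A_P^{j,z}(E)\le\frac{80}{31}A_P(E)+\frac1N.
\end{equation}
Since $80/30<e$, the first claim follows. Conversely, if $A$ is any $(1,\delta)$-i.i.d.-private algorithm, averaging over $z'\sim P$ gives $A_P^{j,z}(E)\le eA_P(E)+\delta$. It remains to apply Lemma~\ref{lem:sampling} with $n=100m^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}

The natural simulation runs $M$ on a dataset resampled from the $s$ input records. Group privacy gives it a privacy loss of order $\rho$, whereas we need $\log\rho$. The excess comes from the rare runs that read the same input record twice. We remove it by lowering the output probabilities, using a minimum similar to the one in the extension theorem of \citet{borgs}.

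Put $\bar\delta=\delta/(e^\epsilon-1)$ and $K=e^3\rho$, and fix an input $x=(x_1,\dots,x_s)$. For $I\subseteq[s]$, let $P_I$ be the empirical distribution of $(x_i)_{i\in I}$, and let $P_\emptyset$ be a fixed distribution. Write $F_I=M_{P_I}$.

For any $P$, we can generate $M_P$ from $m$ independent draws from $P$, by answering each new query of $M$ with the next draw. For nonempty $I$, we generate $F_I$ in this way from $m$ uniform indices in $I$. Let $G_I(y)$ be the probability that these indices are distinct and the output is $y$.

\begin{lemma}[Removing records]\label{lem:remove}
If $|I|\ge s/3$ and $R\subseteq I$, then $G_I(E)\le K^{|R|}(F_{I\setminus R}(E)+\bar\delta)$ for every event $E$.
\end{lemma}

\begin{proof}
Put $\tau=|R|/(\rho|I|)$ and $Q=(1-\tau)P_{I\setminus R}+\tau P_R$. Under $Q$, an index in $R$ has probability $1/(\rho|I|)$, and an index in $I\setminus R$ has probability at least $1/|I|$. A sequence of distinct indices contains at most $|R|$ elements of $R$. Therefore $G_I(E)\le\rho^{|R|}M_Q(E)$.

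Changing one record of a dataset $X$ multiplies $\Pr(M(X)\in E)+\bar\delta$ by at most $e^\epsilon$. An i.i.d.\ dataset from $Q$ is obtained from an i.i.d.\ dataset from $P_{I\setminus R}$ by redrawing each record from $P_R$, independently with probability $\tau$. Hence
\begin{equation}
M_Q(E)\le\big(1+\tau(e^\epsilon-1)\big)^n\big(F_{I\setminus R}(E)+\bar\delta\big)\le e^{3|R|}\big(F_{I\setminus R}(E)+\bar\delta\big),
\end{equation}
where we used $n(e^\epsilon-1)\le s\rho$.
\end{proof}

Let $w_0,\dots,w_t$ be weights that are proportional to $1,L,\dots,L^t$ and sum to one. Define
\begin{equation}
B_{I,j}(y)=\min_{R\subseteq I,\ |R|\le j}K^{|R|}F_{I\setminus R}(y),\qquad B_I=\sum_{j=0}^tw_jB_{I,j},\qquad\bar B_x=2^{-s}\sum_{I\subseteq[s]}B_I.
\end{equation}
These measures have mass at most $1$, since $B_{I,j}\le F_I$. On input $x$, the algorithm $B$ outputs $y$ with probability $0.98\,\bar B_x(y)$, and otherwise outputs a new failure symbol.

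First, we check accuracy. Let $|I|\ge s/3$. Since $B_I\ge B_{I,t}$, Lemma~\ref{lem:remove} gives
\begin{equation}\label{eq:trim}
\sum_y\big(G_I(y)-B_I(y)\big)_+\le\sum_{R\subseteq I,\ |R|\le t}K^{|R|}\bar\delta\le(2sK)^t\bar\delta\le0.01.
\end{equation}
The $m$ indices are distinct with probability at least $1-3m^2/(2s)=0.99$. So $G_I$ has mass at least $0.99$, and $\E\,G_I(E)\ge0.99M_P(E)$ when $x$ is i.i.d.\ from $P$. By Hoeffding's inequality, the fraction of sets $I$ with $|I|<s/3$ is at most $e^{-s/18}<0.001$. It follows that $\bar B_x$ has mass at least $0.979$ for every $x$, and that $\E\,\bar B_x(E)\ge M_P(E)-0.021$. Hence $\mathrm{TV}(B_P,M_P)\le0.041$.

Next, we check privacy. For $i\in I$ and $j\ge1$, restricting the minimum to sets $R$ that contain $i$ gives $B_{I,j}\le KB_{I\setminus\{i\},j-1}$. Since $w_j=Lw_{j-1}$ and $w_0\le L^{-t}$, we have
\begin{equation}\label{eq:step}
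B_I(E)\le LK\,B_{I\setminus\{i\}}(E)+L^{-t}.
\end{equation}
Let $x$ and $x'$ differ in record $i$. The terms $B_I$ with $i\notin I$ are the same for both inputs. Summing \eqref{eq:step} over $I\ni i$ therefore gives
\begin{equation}
\bar B_x(E)\le(1+LK)\,2^{-s}\sum_{I\not\ni i}B_I(E)+L^{-t}\le(1+LK)\,\bar B_{x'}(E)+L^{-t}.
\end{equation}
The probability of the failure symbol lies in $[0.02,0.041]$ for every input, so it changes by a factor less than $3$. As $1+LK\le21L\rho$, the algorithm $B$ is $(\log(21L\rho),L^{-t})$-DP.

If $\delta=0$, take $B_I=B_{I,s}$ instead. Then the left side of \eqref{eq:trim} is zero, and \eqref{eq:step} becomes $B_I\le KB_{I\setminus\{i\}}$. The same argument shows that $B$ is $(\log(1+K),0)$-DP, and $1+K\le22\rho$. \qed

\medskip
\textbf{Remark.}

The tasks in Theorems~\ref{thm:main} and~\ref{thm:pure} were designed for the separation, and they rely on the fact that a repeated record is useless. When repeats are harmless, most of the gap disappears. In the definition of $G_I$, allow each index to be drawn up to $d$ times, where $d=O(\log m)$ satisfies $(d+1)!\ge100m$. Lemma~\ref{lem:remove} then holds with $K=e^3\rho^d$, and $G_I$ has mass at least $1-m/(d+1)!\ge0.99$ whenever $|I|\ge m$. So the proof works for every $s\ge150m$, with $\rho^d$ in place of $\rho$ in the condition on $\delta$ and in the privacy guarantee. The algorithm $B$ now simulates $M$ on the empirical distribution of a random half of its input, rather than on $P$. This is enough for distribution-free tasks, such as answering linear queries or agnostic learning, once $s$ is large enough for uniform convergence.

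\end{document}
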